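# Online Bandits with (Biased) Offline Data: Optimal Learning When the Bias Bound May Be Wrong

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheung and Lyu (2024) showed that biased offline data reduce regret in multi-armed bandits when a valid upper bound on the bias is known. If that bound is wrong, their policy MIN-UCB can suffer linear regret. We remove the validity assumption and determine the price of doing so. We first prove an impossibility result that constrains the worst-case regret of any policy at all bias vectors simultaneously. We then propose FLOOR-UCB, which matches these constraints up to an absolute constant, for arbitrary offline sample sizes. FLOOR-UCB also attains the exact instance-dependent trade-off between regret under a valid bound and regret under an invalid one. Finally, we give a reduction, AUDIT, that caps the worst-case regret of any policy at a level $B$ with $\sqrt{KT}\ll B\ll T$, where $K$ is the number of arms and $T$ is the horizon. Up to a factor $1+o(1)$, the reduction adds $(K-1)T/(2eB)$ to the policy's regret. The constant $1/(2e)$ is optimal.

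## 1 Introduction

A Decision Maker (DM) who starts an online learning task often holds data from a related one. A retailer entering a new region, for example, has sales records from its existing regions. Using such records safely requires some knowledge of how much the regions differ. The standard model provides this knowledge as an upper bound on the bias of each arm.

That bound is itself a forecast about an environment the DM has not yet seen. If it is too small on the best arm, a policy may abandon that arm and never observe the evidence that would reveal the mistake. This leads to our main concern: **what can the DM gain from a bias bound that might be false?**

### 1.1 Research Intuitions and Main Contributions

Suppose arm $a$ has optimality gap $\Delta(a)$, $T_{\rm S}(a)$ offline samples and a *valid* bias bound $V(a)$. Theorems 2 and 4 of Cheung and Lyu (2024) bound the regret of MIN-UCB by

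$$O\Big(\sum_{a:\Delta(a)>0}\max\Big\{\frac{\log T}{\Delta(a)}-{\rm Sav}_0(a),\ \Delta(a)\Big\}\Big)\tag{1}$$

and

$$O\Big(\min\Big\{\sqrt{KT\log T},\ \Big(\sqrt{\log T/\tau_*}+V_{\max}\Big)T\Big\}\Big).\tag{2}$$

Here ${\rm Sav}_0(a)\ge0$ is a saving term recalled in Section 4.1, $V_{\max}=\max_aV(a)$, and $\tau_*$ solves $\sum_a(\tau_*-T_{\rm S}(a))_+=T$.

Both bounds can fail when $V$ is invalid. Take $V=0$, two arms with $T^2$ offline samples each, offline means $(1/2,0)$ and online means $(1/2,1)$. MIN-UCB keeps the index of arm 2 near zero and incurs linear regret. Theorem 1 of Cheung and Lyu shows, on a pair of two-armed instances, that protection against unknown bias is not free. It leaves open which compromises are attainable.

> *(Q) Which regret guarantees can one policy achieve simultaneously on the instances that satisfy the bias bound and on those that violate it?*

**An Impossibility Result.** In Section 3, we associate with every policy a vector $h$ of exploration efforts. For all vectors $W$ at once, the policy's worst-case regret under bias at most $W$ is at least a constant times

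$$T\epsilon_0(T)+\sum_ah(a)+T\max_a\min\{W(a),1/h(a),1\}.$$

The quantity $\epsilon_0(T)$ is determined by $T$ and the offline sample sizes.

**Regret Bounds without Validity.** In Section 4, we design FLOOR-UCB, which attains the above expression for every $h\in[0,\sqrt T]^K$. Hence *every* policy is matched by a member of this family, up to an absolute constant, at all bias vectors simultaneously. One member improves on (2).

For any $p\in[0,1)$, FLOOR-UCB can also guarantee regret $O(T^p+\log T)$ on each instance while achieving

$$\sum_{a:\Delta(a)>0}\max\Big\{\frac{2\log T}{\Delta(a)}-{\rm Sav}_0(a),\ \frac{2(1-p)\log T}{\Delta(a)}\Big\}+o(\log T)$$

when $V$ is valid. We prove a matching lower bound, including the constants.

**Generalization to Arbitrary Policies.** In Section 5, we convert any policy $\pi$, such as MIN-UCB, into one whose regret on every instance is at most

$$(1+o(1))\min\Big\{\text{regret of }\pi+(K-1)h,\ \frac{T}{2eh}\Big\},\qquad 1\ll h\ll\sqrt{T/K}.$$

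**Technical Novelty.** The upper bounds rest on two devices.

1. **Discounted budgets with a floor.** Offline evidence reduces the number of online samples allotted to testing an arm, but never below a floor. The size of the floor also controls the cost of arms that the offline data overrate.
2. **Blockwise audits.** AUDIT compares the base policy with an independent stream of exploration, one block at a time. Independence yields the sharp factor $\sup_{z>0}ze^{-2hz}=1/(2eh)$, however the base policy changes over time.

### 1.2 Key Insights and Managerial Implications

First, an uncertified bias bound is still useful. A DM who can tolerate regret $B$ when the bound fails can buy that protection for about $(K-1)T/(2eB)$. No amount of offline data brings the regret below this price.

Second, protection is sometimes free to first order. If ${\rm Sav}_0(a)\le2p\log T/\Delta(a)$, the floor does not affect the leading regret term of arm $a$.

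Third, for worst-case regret up to constants, the only role of a bias bound is to tell the DM how much to explore each arm. The offline estimates need no bias correction.

### 1.3 Related Works

**Bandits with Offline Data.** Sentenac et al. (2025) study minimax regret with unbiased data. Under a valid bias bound, Prevost et al. (2025) obtain the sharp constant in (1) for Gaussian rewards with KL-UCB-Transfer, and Li et al. (2026) analyze a Thompson sampling policy. We borrow the offline statistic $D_a$ in Section 4 from Prevost et al. (2025). With no floor, our Theorem 2(i) recovers their bound.

**Misspecified Bias Bounds.** Prevost et al. (2026) describe how the regret of KL-UCB-Transfer changes under mild and severe misspecification. We instead optimize the trade-off over all policies. In contextual pricing, Zhang et al. (2025) give a policy with sublinear regret when the bias bound is unknown.

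**Pareto Frontiers and Hints.** The closest work in technique is Lattimore (2015). Without offline data, he characterizes up to constants the achievable worst-case regrets against individual arms, and finds a product trade-off of order $KT$. Our shifted index (7) adapts his unbalanced version of MOSS (Audibert and Bubeck, 2009), and Step 2 in Section 3.1 adapts his lower bound. Cutkosky et al. (2022) obtain a related trade-off for linear bandits with an action hint, using a fallback policy. The order $KT/B$ is therefore familiar. Our contributions are the characterization for all bias vectors and sample sizes, the instance-dependent trade-off, and the reduction with its sharp constant.

**Other Tools.** Our horizon-free analysis follows Degenne and Perchet (2016), and our exploration function is of the type used by Ménard and Garivier (2017). We use the normal mixture of Robbins (1970). The bonus $h/n$ in AUDIT corresponds to Wald's one-sided sequential test, and bonuses of this form appear in Liu et al. (2020).

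### 1.4 Notation

We write $x_+=\max\{x,0\}$, $\log_+x=\log\max\{x,1\}$ and $1/0=\infty$. The vector $e_a$ is the $a$-th unit vector. The letter $C$ denotes an absolute constant that may change between occurrences.

## 2 Model: Multi-armed Bandits with Offline Data

There are $K$ arms and $T$ online rounds, with $2\le K\le T$. The DM first receives a dataset $S$ with $T_{\rm S}(a)\ge0$ i.i.d. samples of each arm $a$. These have mean $\mu^{\rm off}(a)$ and sample mean $\hat X(a)$. In round $t$, a non-anticipatory policy pulls an arm $A_t$. The online rewards of arm $a$ are i.i.d. with mean $\mu(a)$. All samples are independent and 1-subGaussian about their means. An instance is *Gaussian* if all its distributions are Gaussian with variance one.

We assume $\mu(a)\in[0,1]$. Cheung and Lyu allow unbounded means, but their proof of (2) carries an additive term $K\max_a\Delta(a)$, and worst-case regret is infinite without some bound on the gaps.

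Let $a_*$ be an optimal arm, $\mu_*=\mu(a_*)$ and $\Delta(a)=\mu_*-\mu(a)$. The regret is ${\rm Reg}_T=\sum_{t\le T}\Delta(A_t)$, and all our guarantees concern its expectation. Let $N_t(a)$ count the pulls of $a$ before round $t$, and let $N(a)$ count its pulls in all $T$ rounds. We regard each arm's online rewards as drawn in advance, and write $\hat\mu_n(a)$ for the mean of the first $n$.

### 2.1 Auxiliary Input: Claimed Bias Bounds

For $W\in[0,\infty]^K$, let $\mathcal I_W$ be the set of instances with $|\mu^{\rm off}(a)-\mu(a)|\le W(a)$ for all $a$. The DM holds a *claimed* bound $V\in[0,\infty]^K$, which is *valid* if the instance lies in $\mathcal I_V$. Its violation on arm $a$ is

$$v(a)=\big(|\mu^{\rm off}(a)-\mu(a)|-V(a)\big)_+.$$

The *regret profile* of a policy $\pi$, with all its inputs fixed, is the function

$$\mathcal R_\pi(W)=\sup_{\mathcal I_W}\mathbb E[{\rm Reg}_T(\pi)].$$

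Let $\epsilon_V(t)$ be the unique $x>0$ satisfying

$$F_V(x):=\sum_a\exp\big(-T_{\rm S}(a)(x-V(a))_+^2\big)=tx^2+\tfrac14.\tag{3}$$

Since $F_V$ is nonincreasing, $x\ge\epsilon_V(t)$ holds exactly when $F_V(x)\le tx^2+1/4$. It follows that $\epsilon_V(t)\le\sqrt{K/t}$, that $\epsilon_V(t)$ is nonincreasing in $t$, and that $t\,\epsilon_V(t)^2$ is nondecreasing in $t$. We write $\epsilon_0$ and $F_0$ for the case $V=0$. For $h\in[0,\infty)^K$, define

$$\Gamma(W,h)=\max_a\min\{W(a),1/h(a),1\},\qquad \Phi_h(W)=T\epsilon_0(T)+\|h\|_1+T\,\Gamma(W,h).$$

## 3 An Impossibility Result

**Theorem 1.** *Let the offline sample sizes and the policy $\pi$ be arbitrary.*

*(i) There is $h\in[0,\sqrt T]^K$ such that $\mathcal R_\pi(W)\ge\Phi_h(W)/40$ for all $W\in[0,\infty]^K$.*

*(ii) If $\mathcal R_\pi(\infty)\le B\le T/(2e)$, then*
$$\mathcal R_\pi(0)\ge\Big(1-\frac{\sqrt T}{B}\Big)\frac{(K-1)T}{2eB}.$$

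The term $T\epsilon_0(T)$ is the cost of having finitely many offline samples. The term $h(a)$ is what the policy spends on checking arm $a$, even when the data are unbiased. In return it detects biases larger than about $1/h(a)$ on that arm. Smaller biases can go unnoticed, and they account for the last term.

### 3.1 Proof for Theorem 1

All instances in this proof are Gaussian. Suppose $P$ and $Q$ differ only on arm $a$, by $x$ in the online mean and by $s$ in the offline mean. The chain rule for KL divergence (Cheung and Lyu, 2024) and data processing (Garivier et al., 2019, Lemma 1) give

$$\tfrac12\big(x^2\,\mathbb E_P[N(a)]+s^2\,T_{\rm S}(a)\big)\ge{\rm kl}\big(\mathbb E_P[N(a)]/T,\ \mathbb E_Q[N(a)]/T\big),\tag{4}$$

where kl is the Bernoulli divergence. By Pinsker's inequality, the right side is at least $1/2$ when $\mathbb E_P[N(a)]\le T/4$ and $\mathbb E_Q[N(a)]\ge3T/4$. The binary entropy of $\delta$ is at most $2\sqrt\delta$, so we also have

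$${\rm kl}(\delta,1-u)\ge(1-\delta)\log(1/u)-2\sqrt\delta.\tag{5}$$

**Step 1: defining $h$.** Let $\mathcal W_a=\{w\in(0,1]:\mathcal R_\pi(we_a)\le wT/8\}$. Set $h(a)=\sup_{w\in\mathcal W_a}1/w$, with $h(a)=0$ if $\mathcal W_a$ is empty. If $0<w<\min\{W(a),1/h(a),1\}$, then $w\notin\mathcal W_a$, so $\mathcal R_\pi(W)\ge\mathcal R_\pi(we_a)>wT/8$. Hence $\mathcal R_\pi(W)\ge T\,\Gamma(W,h)/8$.

**Step 2: the cost of $h$.** Fix an arm $k$. For $a\ne k$, choose any $w_a\in\mathcal W_a$, or $w_a=1$ if that set is empty. Let $P$ be unbiased with $\mu(k)=1/2$ and $\mu(a)=(1-w_a)/2$ for $a\neq k$.

For $a\neq k$ with $\mathcal W_a\neq\emptyset$, obtain $Q$ by raising the online mean of $a$ by $w_a$. Both instances lie in $\mathcal I_{w_ae_a}$, so $\mathbb E_P[N(a)]\le T/4$ and $\mathbb E_Q[N(a)]\ge3T/4$. By (4),

$$w_a^{-2}\le\mathbb E_P[N(a)]\le T/4.$$

As $k$ and the $w_a$ were arbitrary, $h\in[0,\sqrt T]^K$ and $\mathcal R_\pi(0)\ge\frac12\sum_{a\ne k}h(a)$. Choosing $k$ to minimize $h(k)$ gives $\mathcal R_\pi(0)\ge\|h\|_1/4$.

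**Step 3: the cost of finite samples.** Take any $x>4\mathcal R_\pi(0)/T$. We show that $\epsilon_0(T)\le7x$. Since $\epsilon_0(T)\le1$, we may assume $x\le1/2$.

Let $P_0$ have all means equal to $1/2$, and let $P_a^\pm$ move both means of arm $a$ to $1/2\pm x$. The expectation of $N(a)$ is at most $T/4$ under $P_a^-$ and at least $3T/4$ under $P_a^+$. By (4),

$$(T_{\rm S}(a)+T/4)\,x^2\ge1/4.\tag{6}$$

Let $n=\lfloor\min\{T/2,x^{-2}\}\rfloor$. Markov's inequality gives $P_a^+(N(a)>n)\ge1/2$. This event depends on the online rewards of $a$ only through the first $n$. The likelihood ratio of those rewards and the offline samples has second moment $e^{(T_{\rm S}(a)+n)x^2}$ under $P_0$. By Cauchy–Schwarz,

$$P_0(N(a)>n)\ge e^{-T_{\rm S}(a)x^2}/(4e).$$

These probabilities sum over $a$ to at most $T/(n+1)$, so $F_0(x)\le4e\max\{2,Tx^2\}$.

If $Tx^2\ge1/2$, then $F_0(7x)\le16eTx^2\le T(7x)^2$. Otherwise (6) gives $T_{\rm S}(a)x^2\ge1/8$ for all $a$, so $F_0(7x)\le e^{-6}F_0(x)\le8e^{-5}<1/4$. In both cases $\epsilon_0(T)\le7x$, and hence $\mathcal R_\pi(0)\ge T\epsilon_0(T)/28$.

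Steps 1–3 give $\Phi_h(W)\le(8+4+28)\,\mathcal R_\pi(W)$, which is (i).

**Step 4: part (ii).** Let $g=eB/T\le1/2$. We may assume $\mathcal R_\pi(0)\le(K-1)/(2g)$. Let $P$ be unbiased, with mean $1/2$ on arm 1 and $1/2-g$ elsewhere. Choose $a\ne1$ minimizing $\delta=\mathbb E_P[N(a)]/T$. Then

$$\mathcal R_\pi(0)\ge(K-1)g\delta T,$$

so $\delta\le1/(2g^2T)$ and $3\sqrt\delta\le\sqrt T/B$.

Obtain $Q$ by raising the online mean of $a$ to $1/2+g$. Then $1-\mathbb E_Q[N(a)]/T\le B/(gT)=1/e$. By (4) and (5), $2g^2\delta T\ge1-3\sqrt\delta\ge1-\sqrt T/B$. Substituting this into the last display proves (ii). ∎

## 4 FLOOR-UCB: Leverage Offline Data with an Unverified Bias Bound

Define

$$\ell(y)=\log_+y+3\log(1+\log_+y),\qquad\phi(u)=(1+u/4)^4e^{-u}.$$

The function $\phi$ decreases on $[0,\infty)$ from $\phi(0)=1$. The index of arm $a$ after $n\ge1$ pulls, given a *sample budget* $m>1$, is

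$${\rm ind}_a(n,m)=\hat\mu_n(a)+\sqrt{\frac{2\ell(m/n)}{n}}-\frac1{\sqrt m}.\tag{7}$$

We set ${\rm ind}_a(0,m)=\infty$ for $m>1$, and ${\rm ind}_a(n,m)=-\infty$ for $m\le1$ and all $n\geq0$. The index is nondecreasing in $m$.

**Algorithm 1: Policy FLOOR-UCB**

*Input:* claimed bound $V$, floor weights $\kappa\in[0,1]^K$, exponent $p\in[0,1)$, offline samples $S$.

For $t=1,2,\dots$:

1. Set $h_t(a)=\kappa(a)\,t^{(1-p)/2}$ and $\sigma_t=\epsilon_V(t)+\|h_t\|_1/t$.
2. For each arm $a$ and level $q\in\mathbb R$, set
$$D_a(q)=\frac{T_{\rm S}(a)}2\big(q-\hat X(a)-V(a)\big)_+^2,\qquad{\rm UCB}^{\rm S}_t(a)=\hat X(a)+V(a)+\sqrt{\frac{2\ell(\sigma_t^{-2}/T_{\rm S}(a))}{T_{\rm S}(a)}}.$$
If $T_{\rm S}(a)=0$ or $V(a)=\infty$, use $D_a\equiv0$ and ${\rm UCB}^{\rm S}_t(a)=\infty$.
3. Set the budget
$$m_{t,a}(q)=\max\Big\{\sigma_t^{-2}\,\phi(D_a(q))\,\mathbf 1\{q\le{\rm UCB}^{\rm S}_t(a)\},\ h_t(a)^2\Big\}.$$
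4. Pull an arm maximizing $U_t(a)=\sup\{q:q\le{\rm ind}_a(N_t(a),m_{t,a}(q))\}$, where $\sup\emptyset=-\infty$.

The statistic $D_a(q)$ measures the offline evidence against $\mu(a)\ge q$, assuming $V$ is valid. This evidence shrinks the budget for testing level $q$, down to the floor $h_t(a)^2$. Like MIN-UCB, the policy does not use $T$.

The analysis rests on two lemmas, proved in Appendix A. The first controls underestimation. Let $f(y)=y(1+\log_+y)^2$.

**Lemma 1.** *For all $a$, $t$ and $x\in(0,1]$, the probability that $U_t(a)<\mu(a)-x$ is*

*(a) at most $C/(h_t(a)x)^2$;*

*(b) at most $C/f(x^2/\sigma_t^2)$, provided $x\ge2v(a)$.*

The budget $m_{t,a}(q)$ is nonincreasing in $q$ and nondecreasing in $t$. Hence the number of rounds $t\le T$ with $A_t=a$ and $U_t(a)>q$ is at most

$$\tau_a(q)=\#\{n\ge0:q\le{\rm ind}_a(n,m_{T,a}(q))\}.$$

**Lemma 2.** *Let $q=\mu(a)+x$ with $x\in(0,1]$, and let $m=m_{T,a}(q)$. Then*
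$$\mathbb E[\tau_a(q)\mid S]\le\min\Big\{\frac{(\sqrt{2\ell(4m)}+3)^2}{x^2},\ \frac{C\sqrt m}{x}\Big\}.$$

### 4.1 Instance-Dependent Regret Bounds

The discrepancy measure and saving term of Cheung and Lyu are

$$\omega(a)=V(a)+\mu^{\rm off}(a)-\mu(a),\qquad{\rm Sav}_0(a)=T_{\rm S}(a)\,\frac{(\Delta(a)-\omega(a))_+^2}{\Delta(a)}.$$

In this subsection $K$, $V$, $\kappa$, $p$ and the reward distributions are fixed, and implied constants may depend on them. The offline sample sizes may vary arbitrarily with $T$.

**Theorem 2.** *(i) If $V$ is valid, FLOOR-UCB satisfies*
$$\mathbb E[{\rm Reg}_T]\le\sum_{a:\Delta(a)>0}\max\Big\{\frac{2\log T}{\Delta(a)}-{\rm Sav}_0(a),\ \frac{2(1-p)\log T}{\Delta(a)}\mathbf 1\{\kappa(a)>0\}\Big\}+O\big((\log T)^{2/3}\big).$$

*(ii) If $\kappa(a_*)>0$, then $\mathbb E[{\rm Reg}_T]=O(T^p+\log T)$ whether or not $V$ is valid.*

Theorem 2 is proved in Appendix B.2. With $\kappa\equiv1$, the offline data remove at most a fraction $p$ of each arm's classical regret. The next result, proved in Appendix C, shows that this limit is necessary.

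**Theorem 3.** *Suppose a policy, which may depend on $T$, has expected regret at most $T^{o(1)}$ on each Gaussian instance in $\mathcal I_V$, and at most $T^{p+o(1)}$ on each Gaussian instance. Consider a Gaussian instance in $\mathcal I_V$ with $\mu_*<1$ and $\omega(a)\ne\Delta(a)$ for all suboptimal $a$. On this instance,*
$$\mathbb E[{\rm Reg}_T]\ge\sum_{a:\Delta(a)>0}\max\Big\{\frac{2\log T}{\Delta(a)}-{\rm Sav}_0(a),\ \frac{2(1-p)\log T}{\Delta(a)}\Big\}-o(\log T).$$

### 4.2 Instance-Independent Regret Bounds

Our main upper bound makes no assumption on the bias.

**Theorem 4.** *On every instance and for every $T$, FLOOR-UCB satisfies*
$$\mathbb E[{\rm Reg}_T]\le C\Big(T\epsilon_V(T)+\frac{\|h_T\|_1}{1-p}+T\max_a\min\Big\{v(a),\frac1{h_T(a)},1\Big\}\Big).$$

Theorem 4 is proved in Appendix B.1. Taking $V=0$, $p=0$ and $\kappa=h/\sqrt T$ gives a profile bounded by $C\Phi_h$. Together with Theorem 1(i), this answers (Q).

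**Corollary 1.** *Every function $\Phi_h$ with $h\in[0,\sqrt T]^K$ is achievable as a bound on the regret profile, up to an absolute constant. For every policy $\pi$, some FLOOR-UCB policy $\pi'$ satisfies*
$$\mathcal R_{\pi'}(W)\le C\,\mathcal R_\pi(W)\quad\text{for all }W\in[0,\infty]^K.$$

For illustration, return to the setting of Section 1.1, with $K=2$, $V=0$ and $T_{\rm S}(a)=T^2$. With $\kappa\equiv1$ and $p=1/2$, the regret under bias at most $w$ is $O(T^{1/4}+\min\{wT,T^{3/4}\})$, for all $w$ at once.

We next compare with (2). For valid $V$ and $\kappa=0$, Theorem 4 gives regret $CT\epsilon_V(T)$, and

$$T\epsilon_V(T)\le\min\Big\{\sqrt{KT},\ \Big(\sqrt{2\log(4K)/\tau_*}+V_{\max}\Big)T\Big\}.$$

To see this, put $x^2=2\log(4K)/\tau_*$. At most $2T/\tau_*\le Tx^2$ arms have $T_{\rm S}(a)\le\tau_*/2$, and the others contribute at most $1/4$ to $F_0(x)$. So $F_V(V_{\max}+x)\le F_0(x)\le Tx^2+1/4$. Thus $\log T$ disappears from the first term of (2) and becomes $\log K$ in the second.

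This special case is minimax optimal for every $V$:

$$\mathcal M(V):=\inf_\pi\mathcal R_\pi(V)=\Theta(T\epsilon_V(T)).\tag{8}$$

By Theorem 1(i), it suffices to show $\epsilon_V(T)\le2x$ for $x=\Phi_h(V)/T$, and we may assume $x<1$. An arm with $V(a)>x$ has $h(a)\ge1/x$, so there are at most $x\|h\|_1\le Tx^2$ such arms. Hence $F_V(2x)\le Tx^2+F_0(x)\le2Tx^2+1/4$, as required.

## 5 AUDIT: Generalization to Arbitrary Base Policies

We now protect an arbitrary policy $\pi$ and attain the constant in Theorem 1(ii). In this section $T$ is known and $h$ is a scalar. The parameters satisfy

$$0<\eta\le\tfrac14,\qquad\eta^{-2}\le h\le\eta^5\sqrt{T/K}.\tag{9}$$

Set $L=\lceil\eta T\rceil$, $M=\lceil\eta^3T\rceil$ and $G=\eta^2T/h$.

AUDIT interleaves *base rounds*, in which $\pi$ acts, with *audit rounds*. The policy $\pi$ sees only $S$ and its own rounds. Let $Y_j$ be the reward in the $j$-th base round. Group the base rounds into consecutive blocks of length $L$, and let $J_i$ be the set of $j\le i$ in the same block as $i$. The *base index* after $i$ base rounds is

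$$\lambda_i=\frac{G+\sum_{j\in J_i}Y_j}{|J_i|},\qquad\lambda_0=\infty.$$

The *audit index* of an arm audited $n$ times is the mean of its audit rewards plus $h/n$. It is infinite when $n=0$.

**Algorithm 2: Policy AUDIT($\pi$)**

In each round, apply the first rule that fits.

1. If $M$ audit rounds have occurred, follow a fresh run of the *fallback policy* until the end. The fallback is FLOOR-UCB with $V=\infty$ and $\kappa=0$.
2. If the largest audit index exceeds the current base index, audit an arm attaining it.
3. Otherwise, play the next base round.

**Theorem 5.** *Under (9), for every base policy $\pi$ and every instance,*
$$\mathbb E[{\rm Reg}_T({\rm AUDIT}(\pi))]\le(1+C\eta)\min\Big\{\mathbb E[{\rm Reg}_T(\pi)]+(K-1)h,\ \frac T{2eh}\Big\}.$$

Theorem 5 is proved in Appendix D. It holds instance by instance. For example, AUDIT(MIN-UCB) keeps the finite-time bound (1), plus $O(Kh)$, when $V$ is valid, and it has regret $O(T/h)$ otherwise.

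Let $\mathcal M(V,B)=\inf\{\mathcal R_\pi(V):\mathcal R_\pi(\infty)\le B\}$. This is the best regret under a valid bound among policies whose expected regret never exceeds $B$.

**Corollary 2.** *Suppose $B/\sqrt{KT}\to\infty$ and $B/T\to0$, while $K$, $V$ and the offline sample sizes vary arbitrarily. With $\rho=(K-1)T/(2eB)$,*
$$(1-o(1))\max\{\mathcal M(V),\rho\}\le\mathcal M(V,B)\le(1+o(1))\big(\mathcal M(V)+\rho\big).$$

*Proof.* The lower bound follows from Theorem 1(ii) and $\mathcal R_\pi(V)\ge\mathcal R_\pi(0)$. For the upper bound, apply Theorem 5 to a nearly minimax policy for $\mathcal I_V$, with $h=(1+C\eta)T/(2eB)$. Let $\eta\to0$ slowly enough that (9) holds. ∎

The two sides differ by a factor of at most $2+o(1)$, and they agree asymptotically whenever one term dominates. In particular, (8) shows that $\mathcal M(V,B)\sim(K-1)T/(2eB)$ whenever $T\epsilon_V(T)=o(\rho)$.

## 6 Conclusion and Remarks

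We have determined the cost of relying on an unverified bias bound: up to an absolute constant for the whole regret profile, and to first order for instance-dependent regret. We have also found the sharp price of capping worst-case regret. The exact constant in Corollary 2 remains open when $\mathcal M(V)$ and $\rho$ are comparable. A horizon-free version of AUDIT and an extension to combinatorial bandits are also left open.

## Appendix A: Proofs for the Key Lemmas

### A.1 Proof for Lemma 1

The function $f$ is increasing and satisfies $f(y)\ge y$ and $f(yz)\le f(y)f(z)$. Since $\ell(y)\le4\log_+y$, we also have

$$\sqrt{1+2\ell(y)}\,e^{-\ell(y)}\le3/f(y).\tag{10}$$

We first show that, for deterministic $m>0$ and $x\in(0,1]$,

$$\Pr\big(\exists n\ge0:{\rm ind}_a(n,m)<\mu(a)-x\big)\le C/f(mx^2).\tag{11}$$

This is trivial if $mx^2\le4$. Otherwise $m>1$ and $1/\sqrt m<z:=x/2$. Put $\Sigma_n=n(\mu(a)-\hat\mu_n(a))$. The event in (11) implies $\Sigma_n\ge nz+\sqrt{2n\ell(m/n)}$ for some $n\ge1$. If $j\le n\le2j$, this gives

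$$\Sigma_n^2/(2n)\ge r:=\ell(m/(2j))+jz^2/2.$$

Average the supermartingales $\exp(\theta\Sigma_n-n\theta^2/2)$ over $\theta\sim\mathcal N(0,s)$ with $s=r/j$. The result,

$$(1+ns)^{-1/2}\exp\Big(\frac{ns}{1+ns}\cdot\frac{\Sigma_n^2}{2n}\Big),$$

is a nonnegative supermartingale starting at 1. At the above $n$ we have $ns\in[r,2r]$, so its value is at least $e^{r-1}/\sqrt{1+2r}$. By Ville's inequality and (10), the range $[j,2j]$ contributes probability at most

$$\frac{3e\sqrt{1+jz^2}\,e^{-jz^2/2}}{f(m/(2j))}\le\frac{3e\sqrt{1+jz^2}\,e^{-jz^2/2}f(8jz^2)}{f(mx^2)}\le\frac{C\min\{jz^2,1/(jz^2)\}}{f(mx^2)}.$$

Summing over $j=1,2,4,\dots$ proves (11).

Now let $q=\mu(a)-x$. If $U_t(a)<q$, then ${\rm ind}_a(N_t(a),m_{t,a}(q))<q$. Part (a) follows from (11) because $m_{t,a}(q)\ge h_t(a)^2$. If $T_{\rm S}(a)=0$ or $V(a)=\infty$, then $m_{t,a}(q)\ge\sigma_t^{-2}$, and (b) follows in the same way.

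In the remaining case, $x\ge2v(a)$ gives

$$q-\hat X(a)-V(a)\le\mu^{\rm off}(a)-\hat X(a)-x/2.$$

Hence $\Pr(D_a(q)>u)\le e^{-u}$ for all $u\ge0$. Writing $k=T_{\rm S}(a)$, we also obtain

$$\Pr\big(q>{\rm UCB}^{\rm S}_t(a)\big)\le e^{-\ell(\sigma_t^{-2}/k)-kx^2/8}\le\frac{3f(kx^2)e^{-kx^2/8}}{f(x^2/\sigma_t^2)}\le\frac C{f(x^2/\sigma_t^2)}.$$

Outside this event, $m_{t,a}(q)\ge\sigma_t^{-2}\phi(D_a(q))$. Applying (11) conditionally on $S$ bounds the remaining probability by

$$\frac{C\,\mathbb E[f(1/\phi(D_a(q)))]}{f(x^2/\sigma_t^2)}.$$

The map $u\mapsto f(1/\phi(u))$ is increasing and at most $e^u(1+u)^2(1+u/4)^{-4}$. Since $D_a(q)$ is stochastically dominated by a standard exponential variable, the expectation is at most $\int_0^\infty(1+u)^2(1+u/4)^{-4}du<\infty$. ∎

### A.2 Proof for Lemma 2

Condition on $S$. If $m\le1$, then $\tau_a(q)=0$. Otherwise put $z=x+1/\sqrt m\le2$ and $r=\sqrt{2\ell(mz^2)}$.

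There are at most $5/z^2$ integers $n$ with $0\le n<z^{-2}$. For $n\ge z^{-2}$, the event $q\le{\rm ind}_a(n,m)$ implies $\hat\mu_n(a)-\mu(a)\ge z-r/\sqrt n$. Therefore

$$\mathbb E[\tau_a(q)\mid S]\le\frac5{z^2}+\int_0^\infty e^{-(z\sqrt s-r)_+^2/2}\,ds=\frac{r^2+\sqrt{2\pi}\,r+7}{z^2}\le\frac{(r+3)^2}{z^2}.$$

The first bound follows from $x\le z\le2$. For the second, $mz^2\ge1$ implies $(r+3)^2\le C\sqrt{mz^2}$. ∎

## Appendix B: Proofs for Regret Upper Bounds of FLOOR-UCB

### B.1 Proof for Theorem 4

Write $\sigma=\sigma_T$, $h=h_T$ and $\Gamma=\Gamma(v,h)$. We may assume $\Gamma<1$, since the regret is at most $T$. Define

$$Z_t=\min\{1,(\mu_*-U_t(a_*))_+\},\qquad q_a=\mu(a)+\Delta(a)/2,\qquad\mathcal A'=\{a:\Delta(a)>8(\sigma+\Gamma)\}.$$

If $A_t=a$ and $\Delta(a)>2Z_t$, then $U_t(a)\ge U_t(a_*)>q_a$. Consequently,

$${\rm Reg}_T\le8T(\sigma+\Gamma)+2\sum_{t\le T}Z_t+\sum_{a\in\mathcal A'}\Delta(a)\min\{T,\tau_a(q_a)\}.\tag{12}$$

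The first term has the required order, because $T\sigma=T\epsilon_V(T)+\|h\|_1$.

For the second term, integrate the tail bounds of Lemma 1 over $x\in(0,1]$. This gives

$$\mathbb E[Z_t]\le\min\{2v(a_*)+C\sigma_t,\ C/h_t(a_*),\ 1\}\le C\sigma_t+C\Gamma\sqrt{T/t}.$$

We have $\epsilon_V(t)\le\epsilon_V(T)\sqrt{T/t}$ and $\sum_{t\le T}\|h_t\|_1/t\le2\|h\|_1/(1-p)$. So the second term also has the required order.

For the third term, let $E_a=\{q_a\le{\rm UCB}^{\rm S}_T(a)\}$, which depends only on $S$. Then $\sqrt{m_{T,a}(q_a)}\le h(a)+\sigma^{-1}\mathbf 1(E_a)$. By Lemma 2, arm $a$ contributes at most $Ch(a)+Cc_a$ in expectation, where

$$c_a=\Pr(E_a)\min\{1/\sigma,\ T\Delta(a)\}.$$

It remains to show $\sum_{a\in\mathcal A'}c_a\le CT(\sigma+\Gamma)$. We use $F_V(\sigma)\le T\sigma^2+1/4$ and split the arms into three cases.

**Case 1: $T_{\rm S}(a)\sigma^2<1$ or $V(a)>\sigma$.** Each such arm contributes at least $1/e$ to $F_V(\sigma)$. Since $1/e-1/4>1/9$, at most $9T\sigma^2$ of the $K$ arms fall in this case. Their total is at most $9T\sigma$.

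**Case 2: $v(a)>\Gamma$.** The definition of $\Gamma$ and $\Gamma<1$ force $1/h(a)\le\Gamma$. There are at most $\Gamma\|h\|_1\le\Gamma T\sigma$ such arms, so their total is at most $\Gamma T$.

**Case 3: all other arms in $\mathcal A'$.** Here ${\rm UCB}^{\rm S}_T(a)=\hat X(a)+V(a)$, and

$$\mu^{\rm off}(a)+V(a)\le\mu(a)+2\sigma+\Gamma\le\mu(a)+\Delta(a)/4.$$

Thus $E_a$ requires $\hat X(a)-\mu^{\rm off}(a)\ge\Delta(a)/4$. Using $\Delta(a)\ge8\sigma$ and $T_{\rm S}(a)\ge\sigma^{-2}$,

$$\Pr(E_a)\le e^{-T_{\rm S}(a)\Delta(a)^2/32}\le e^{-T_{\rm S}(a)\sigma^2}\,e^{-\Delta(a)^2/(64\sigma^2)}.$$

Hence $c_a\le Ce^{-T_{\rm S}(a)\sigma^2}\min\{1/\sigma,T\sigma\}$. Since $F_0\le F_V$, the total is at most $C(T\sigma^2+1/4)\min\{1/\sigma,T\sigma\}\le CT\sigma$. ∎

### B.2 Proof for Theorem 2

Fix a suboptimal arm $a$. For $0<\gamma\le\Delta(a)/4$, put $q=\mu_*-2\gamma$ and $m=m_{T,a}(q)$. Then

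$$N(a)\le\min\{T,\tau_a(q)\}+\#\{t\le T:U_t(a_*)<\mu_*-\gamma\}.\tag{13}$$

**Part (i).** Take $\gamma=(\log T)^{-1/3}$ and $T$ large. We have $\sigma_t\le2K/\sqrt t$ and $\int_1^\infty dy/f(y)=1$. By Lemma 1(b), the last term in (13) has expectation at most

$$\sum_t\min\big\{1,\ C/f(\gamma^2t/(4K^2))\big\}=O(\gamma^{-2}).$$

We claim that, outside an offline event of probability $e^{-\Omega(T)}$,

$$m\le\max\{h_T(a)^2,\ 9T\phi(D_a(q))\}.\tag{14}$$

This is immediate if $\sigma_T^{-2}\le9T$. Otherwise no arm falls in Case 1 of Appendix B.1. Then $T_{\rm S}(a)>9T$, $V(a)\le T^{-1/2}$ and ${\rm UCB}^{\rm S}_T(a)=\hat X(a)+V(a)$. Since $V$ is valid, $q>{\rm UCB}^{\rm S}_T(a)$ except with probability $e^{-\Omega(T)}$, which proves the claim. The exceptional event contributes $O(1)$ to the expectation of (13).

Because $\phi(u)\le\phi(\min\{u,\log T\})$, (14) implies

$$\ell(4m)\le\max\{2\log_+h_T(a),\ \log T-D_a(q)\}+O(\log\log T).$$

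Let $d=(\Delta(a)-\omega(a))_+$ and $s=\min\{d\sqrt{T_{\rm S}(a)},\sqrt{2\log T}\}$. If $s>0$, put $\zeta=\sqrt{T_{\rm S}(a)}\,|\hat X(a)-\mu^{\rm off}(a)|$, so that $\mathbb E[\zeta]\le1$. Once $2\gamma\le d$, we have $\sqrt{2D_a(q)}\ge(1-2\gamma/d)s-\zeta$. The inequality $y^2\ge2sy-s^2$ then gives

$$D_a(q)\ge s^2/2-\chi,\qquad\chi=s(2\gamma s/d+\zeta),\qquad\mathbb E[\chi]=O(\gamma\log T).$$

If $s=0$, the same holds with $\chi=0$. Lemma 2 with $x=\Delta(a)-2\gamma$ now yields

$$\mathbb E[N(a)]\le\frac2{\Delta(a)^2}\max\Big\{2\log_+h_T(a),\ \log T-\frac{T_{\rm S}(a)d^2}2\Big\}+O\big((\log T)^{2/3}\big).$$

Finally, $2\log_+h_T(a)\le(1-p)\mathbf 1\{\kappa(a)>0\}\log T$. Multiplying by $\Delta(a)$ and summing proves (i).

**Part (ii).** Take $\gamma=\Delta(a)/4$. Since $\sigma_T\ge\kappa(a_*)/T$, we have $m=O(T^2)$, and Lemma 2 gives $\mathbb E[\tau_a(q)]=O(\log T)$. By Lemma 1(a), the last term in (13) has expectation $O(\sum_{t\le T}t^{p-1})=O(T^p+\log T)$. ∎

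## Appendix C: Proof for the Instance-Dependent Lower Bound (Theorem 3)

Let $P$ be the given instance. Fix a suboptimal arm $a$ and $0<\gamma<1-\mu_*$. Obtain $Q$ by raising the online mean of $a$ to $\mu_*+\gamma$ and its offline mean by $s\ge0$.

Suppose the regret on $Q$ is at most $T^{p'+o(1)}$. Then $1-\mathbb E_Q[N(a)]/T\le T^{p'-1+o(1)}$, while $\mathbb E_P[N(a)]/T\to0$. By (4) and (5),

$$(\Delta(a)+\gamma)^2\,\mathbb E_P[N(a)]+s^2T_{\rm S}(a)\ge2(1-p'-o(1))\log T.\tag{15}$$

The choice $s=0$, $p'=p$ gives the second term of the maximum, after letting $\gamma\to0$.

For the first term we use the alternative instance of Cheung and Lyu, with $s=(\Delta(a)+\gamma-\omega(a))_+$. The new offline mean is $\max\{\mu^{\rm off}(a),\mu_*+\gamma-V(a)\}$. It lies within $V(a)$ of $\mu_*+\gamma$, so $Q\in\mathcal I_V$ and we may take $p'=0$.

Let $d=(\Delta(a)-\omega(a))_+$. If $\omega(a)>\Delta(a)$, then $s=d=0$ for small $\gamma$. If $\omega(a)<\Delta(a)$, then $s=d+\gamma$ with $d>0$, and the first term is positive only when $T_{\rm S}(a)d^2<2\log T$. In either case, whenever the first term is positive,

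$$s^2T_{\rm S}(a)\le d^2T_{\rm S}(a)+O(\gamma\log T).$$

Substitute this into (15), let $T\to\infty$ and then $\gamma\to0$, and sum over $a$ with weights $\Delta(a)$. ∎

## Appendix D: Proof for the Regret Upper Bound of AUDIT (Theorem 5)

We construct AUDIT from three independent objects: a full $T$-round run of $\pi$ with arms $A'_j$ and rewards $Y_j$, the sequences of audit rewards, and a full run of the fallback. The fallback ignores $S$, and its expected regret is at most $C\sqrt{KT}$ by Theorem 4. Condition (9) implies

$$L\le2\eta T,\qquad M/h\le2\eta G,\qquad Kh\le\sqrt{KT}\le\eta^3G.\tag{16}$$

For block $k$ of the base run, let $\xi_k$ be the maximum of $|\sum_{j\in J_i}(Y_j-\mu(A'_j))|$ over $i$ in that block. The subGaussian maximal inequality gives $\Pr(\xi_k\ge u)\le2e^{-u^2/(2L)}$, so $\mathbb E[\xi_k]\le C\sqrt L\le CG$.

**Step 1: two facts on audit indices.** Let $Z\ge0$ be the supremum, over all sample counts, of the amount by which the audit index of $a_*$ falls below $\mu_*$. Let $\Sigma_n$ equal $n\mu_*$ minus the sum of the first $n$ audit rewards of $a_*$. The event $Z>z$ requires $\Sigma_n>h+nz$ for some $n$. Ville's inequality for $\exp(2z\Sigma_n-2z^2n)$, and continuity in $z$, give

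$$\Pr(Z\ge z)\le e^{-2hz},\qquad\mathbb E[Z]\le1/(2h).\tag{17}$$

Let $\nu_a(x)$ be the first $n\ge1$ at which the audit index of $a$ is at most $\mu(a)+x$. We claim that

$$x\,\mathbb E[\nu_a(x)]\le(1+4\eta)h\qquad\text{for }\eta/(4h)\le x\le2.\tag{18}$$

Let $\zeta_i$ be $\mu(a)$ minus the $i$-th audit reward of $a$. Then $\nu_a(x)$ is the first time that $\sum_{i\le n}(\zeta_i+x)\ge h$. For $\nu=\min\{\nu_a(x),n\}$ with $n\geq1$,

$$\sum_{i\le\nu}(\zeta_i+x)\le h+x+\zeta_\nu\le h+x+\eta h+\sum_{i\le\nu}(\zeta_i-\eta h)_+.$$

Since $\eta h\ge1/\eta\ge4$, we have $x\le\eta h$ and

$$\mathbb E[(\zeta_i-\eta h)_+]\le\frac{e^{-1/(2\eta^2)}}{\eta h}\le\frac{\eta^2}{4h}\le\eta x.$$

Wald's identity gives $(1-\eta)x\,\mathbb E[\nu]\le(1+2\eta)h$. Letting $n\to\infty$ proves (18).

**Step 2: audit and fallback rounds.** An arm with $\Delta(a)>2Z$ is audited at most $\nu_a(\Delta(a)/2)$ times, since its index then stays below that of $a_*$. The regret in audit rounds is therefore at most

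$$M(2Z+1/h)+\sum_{a:\Delta(a)>1/h}\Delta(a)\,\nu_a(\Delta(a)/2).$$

This quantity is independent of the base run. By (16)–(18), *conditionally on the base run*, the expected regret in audit and fallback rounds is at most

$$2M/h+4Kh+C\sqrt{KT}\le C\eta G.\tag{19}$$

**Step 3: the bound $T/(2eh)$.** For $i\ge1$, base round $i+1$ is played only if $\lambda_i\ge\mu_*-Z$, that is,

$$\sum_{j\in J_i}(\mu_*-Y_j)\le G+Z|J_i|.\tag{20}$$

Set aside the last base round played, whose regret is at most 1. The other base rounds played form some full blocks and at most one partial block. Each of these is a set $J_i$ satisfying (20). The partial block has regret at most $G+ZL+\sum_k\xi_k$.

For each full block $k$ of the base run, define

$$g_k=\frac1L\Big(\sum_{j\in\text{block }k}(\mu_*-Y_j)-G\Big).$$

Block $k$ is among the full blocks above only if $Z\ge g_k$. Its contribution to the regret is thus at most $G+\xi_k+L(g_k)_+\mathbf 1\{Z\ge g_k\}$. Since $g_k$ and $Z$ are independent, (17) gives

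$$\mathbb E\big[(g_k)_+\mathbf 1\{Z\ge g_k\}\big]\le\sup_{z>0}ze^{-2hz}=\frac1{2eh}.$$

There are at most $T/L$ full blocks and at most $2/\eta$ blocks in all. Adding (19), the total expected regret is at most

$$\frac T{2eh}+\frac{CG}\eta+\frac L{2h}+1+C\eta G\le(1+C\eta)\frac T{2eh}.$$

**Step 4: comparison with $\pi$.** Let $r=\mathbb E[{\rm Reg}_T(\pi)]$. The base rounds form a prefix of the base run, so they contribute at most $r$. Let $\mathcal E$ be the event that $\sum_{j\le T}\Delta(A'_j)\le G/4$ and $\max_k\xi_k\le G/4$. It depends only on the base run.

By Markov's inequality, the bound $e^{-u}\le u^{-2}$, and $T^2/G^3=h^3/(\eta^6T)\le h$,

$$\Pr(\mathcal E^c)\le\frac{4r}G+\frac4\eta e^{-G^2/(32L)}\le\frac{4r}G+\frac{CT^2}{G^4}\le\frac{C(r+h)}G.$$

By (19), audit and fallback rounds on $\mathcal E^c$ contribute at most $C\eta(r+h)$.

On $\mathcal E$, every $\lambda_i$ is at least $\mu_*+y$, where $y=G/(2L)\in[\eta/(4h),1]$. Arm $a$ is then audited at most $\nu_a(\Delta(a)+y)$ times. By (18), audit rounds on $\mathcal E$ contribute at most $(1+4\eta)(K-1)h$.

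On $\mathcal E$, the fallback starts only if $\sum_a\nu_a(\Delta(a)+y)\ge M$. By (18) and Markov's inequality, this has probability at most $2Kh/(yM)\le8Kh^2/(\eta^4T)$. The fallback run is independent of this event and has expected regret at most $C\sqrt{KT}\le C\eta^5T/h$. Its contribution is therefore at most $C\eta Kh$.

Summing the contributions and using $K\le2(K-1)$, the expected regret is at most $(1+C\eta)(r+(K-1)h)$. Together with Step 3, this proves the theorem. ∎
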